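# Orthogonal Gradients Save Only a Logarithm: Tight Query Complexity of Multi-Task Stationarity Under Low Gradient Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing methods such as PiKE choose among $K$ tasks by monitoring per-task gradient norms. For orthogonal task gradients, PiKE's iteration bound does not depend on $K$, but each iteration inspects all $K$ tasks. We determine how much of this cost can be removed when gradients are exact. Suppose each task is $L$-smooth, and the gradients are everywhere $\bar c$-aligned and $\underline c$-conflicted with $\underline c\le 1/(4K)$. The goal is one point at which all $K$ squared gradient norms are at most $\delta$. Given a bound $\Delta\ge2\delta/L$ on the initial gap of the total loss, the minimax number of per-task gradient queries in unrestricted dimension is

$$\Theta\Big(K+\frac{K}{\ln(eK/\gamma)}\cdot\frac{L\Delta}{\delta}\Big),\qquad \gamma=1+\bar c(K-1).$$

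The lower bound holds for all randomized algorithms, and a deterministic mixing rule attains it. In particular, exact orthogonality at every point saves a factor of order $\log K$ over inspecting every task at every step, and no more.

## 1 Introduction

Li, Deng, Zhong, Razaviyayn and Mirrokni [1] observed that task gradients in language model pretraining rarely conflict and are often nearly orthogonal. Their algorithm PiKE exploits this by moving sampling weight to tasks with large gradients. With exact, non-conflicting gradients, their Theorem 3.5 bounds the number of iterations of conceptual PiKE by $2\gamma L\Delta/\delta$. For orthogonal gradients $\gamma=1$, which gives the rate of gradient descent on a single task.

This count leaves out the cost of choosing the weights. Conceptual PiKE needs all $K$ gradient norms at each iteration, so the practical version refreshes them only every $T_0$ iterations. Orthogonality seems to justify this, since the gradient flow of one task leaves every other loss unchanged. We therefore ask:

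> *If task gradients never interfere, how many per-task gradients must an algorithm compute to make every task nearly stationary?*

We answer this up to absolute constants, for every level of alignment. Appendix A discusses earlier work.

> **Key Results** (exact gradients, $\underline c\le 1/(4K)$, $L\Delta\ge 2\delta$, unrestricted dimension)
>
> 1. Tasks whose gradients are exactly orthogonal everywhere can force any randomized algorithm to make $\Omega(KL\Delta/(\delta\log K))$ queries.
> 2. A deterministic rule matches this bound. It improves PiKE's query bound $O(\gamma KL\Delta/\delta)$ by a factor $\gamma\ln(eK/\gamma)$, up to an additive $K$.
> 3. The two bounds match for every $\bar c\in[0,1]$. For constant $\bar c>0$, the logarithmic saving disappears.

**Problem Definition and Notations.** There are $K\ge2$ losses $\mathcal L_k:\mathbb R^d\to\mathbb R$. We write $g_k=\nabla\mathcal L_k$ and $\mathcal L=\sum_k\mathcal L_k$. A *query* $(k,\theta)$ returns $\mathcal L_k(\theta)$ and $g_k(\theta)$. An algorithm *succeeds* if its output $\bar\theta$ satisfies $\max_k\|g_k(\bar\theta)\|^2\le\delta$. Algorithms may be randomized, may know $d$ and all problem constants, and may query arbitrary points. The letters $c,C$ denote positive absolute constants.

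## 2 Main Building Blocks

### Building Block #1: Tasks on Disjoint Coordinates Need No Monitoring

The examples in [1] place different tasks on different coordinates. Such tasks can be solved one after another by gradient descent. Each query either finishes a task or lowers $\mathcal L$ by at least $\delta/(2L)$, so $K+2L\Delta/\delta$ queries suffice. A hard orthogonal instance must therefore couple its tasks.

### Building Block #2: Orthogonality Limits How Fast a Task Can Wake Up

For twice differentiable losses, differentiating $\langle g_j,g_k\rangle\equiv0$ gives $\nabla^2\mathcal L_j\,g_k=-\nabla^2\mathcal L_k\,g_j$. Along the flow $\dot\theta=-g_k$ we obtain

$$\dot g_j=\nabla^2\mathcal L_k\,g_j,\qquad\text{hence}\qquad \|g_j(\theta(t))\|\le e^{Lt}\|g_j(\theta(0))\|. \tag{1}$$

A task whose gradient is below the target by a power of $K$ can thus be ignored for time of order $(\log K)/L$. Our algorithm uses this fact.

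Equation (1) also rules out the usual lower bound construction, in which progress on one function switches on the previously zero gradient of another.

### Building Block #3: Exponential Wake-Up Is Possible

**Example 2.1.** On the half-plane $t\ge0$, let

$$a(t,w)=t+\ln\cosh w,\qquad b(t,w)=\operatorname{arsinh}(e^{-t}\sinh w).$$

Then $\nabla a=(1,\tanh w)$ and $\nabla b$ is parallel to $(-\sinh w,\cosh w)$, so the gradients are orthogonal. On the line $w=0$ we have $\|\nabla b\|=e^{-t}$. Descending $a$ from $t=\ell$ to $t=0$ raises $\|\nabla b\|$ from $e^{-\ell}$ to $1$ without changing $b$.

We chain such hand-overs, with $\ell=\Theta(\log K)$ and random successors. Two leaks must then be closed.

First, an exact oracle reveals the small gradient of a sleeping task. We arrange that following this gradient requires discovering a long chain of hidden coordinates.

Second, by (1), the Hessian of the active task determines which task will wake next. We confine that information to a thin slab at a random location. The algorithm must then find either the slab or the successor, which takes $\Omega(K)$ queries.

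## 3 Method and Lower Bound

### 3.1 The Optimal Query Complexity

We use the two interaction measures of [1].

**Definition 3.1.** The gradients are *$\underline c$-conflicted* and *$\bar c$-aligned* at a point if, for all $j\ne k$,

$$-\underline c\,(\|g_j\|^2+\|g_k\|^2)\le\langle g_j,g_k\rangle\le\bar c\,\|g_j\|\|g_k\|.$$

**Assumption 3.2.** Each $g_k$ is $L$-Lipschitz, $\mathcal L(0)-\inf\mathcal L\le\Delta$, and Definition 3.1 holds at every point.

Let $r=L\Delta/\delta$ and $\gamma=1+\bar c(K-1)$. Let $N^*$ be the least $N$ such that, in every dimension, some algorithm making at most $N$ queries succeeds with probability at least $2/3$ on every instance satisfying Assumption 3.2.

**Theorem 3.3.** *For all $K\ge2$, $0\le\underline c\le1/(4K)$, $0\le\bar c\le1$ and $r\ge2$,*

$$c\Big(K+\frac{Kr}{\ln(eK/\gamma)}\Big)\le N^*\le C\Big(K+\frac{Kr}{\ln(eK/\gamma)}\Big).$$

*Algorithm 1 attains the upper bound. The lower bound holds for $C^\infty$ instances with $\underline c=0$ whose total loss is also $L$-smooth, even if a query returns all derivatives of $\mathcal L_k$ at $\theta$.*

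The proof is in Appendix B.

*Remark 1.* For $\underline c=\bar c=0$, the complexity is $\Theta(K+Kr/\log K)$, against $O(K+r)$ for tasks on disjoint coordinates. The two classes have identical gradient inner products, yet their complexities differ by a factor $\Omega(K/\log K)$ when $r\ge K$.

*Remark 2.* Suppose a method queries all tasks once every $T_0$ iterations and makes at most $b_0$ queries in each other iteration. In $n$ iterations it makes at most $K+n(b_0+K/T_0)$ queries. For orthogonal tasks and $r\ge C\log K$, it therefore needs

$$n=\Omega\big(\min\{T_0,K/b_0\}\cdot r/\log K\big)$$

iterations in the worst case. Keeping PiKE's $O(r)$ iteration bound requires $T_0=O(\log K)$ or $b_0=\Omega(K/\log K)$.

### 3.2 A Mixing Rule That Attains the Bound

Replacing $\mathcal L_k(\theta)$ by $(L/\delta)\mathcal L_k(\sqrt\delta\,\theta/L)$, we may assume $L=\delta=1$ and $\Delta=r$. Put

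$$R=(K/\gamma)^{1/20},\qquad M=\lceil\sqrt{\gamma K}\rceil.$$

For a set $A$ of tasks, let $g_A=\sum_{k\in A}g_k$ and $\Gamma_A=\big(|A|^{-1}\sum_{k\in A}\|g_k\|^2\big)^{1/2}$. The operation $\mathrm{Step}(A,h)$ queries the tasks in $A$ and sets

$$\theta\leftarrow\theta-\frac{h\,g_A(\theta)}{\sqrt{|A|}\,\Gamma_A(\theta)}.$$

**Algorithm 1.** Start at $\theta=0$ and repeat the following round.

1. Query all tasks. If every $\|g_k\|\le1$, return $\theta$.
2. Let $S$ consist of the $\lceil R^8\rceil$ tasks with the largest gradient norms. Set $\Gamma=\Gamma_S(\theta)$.
3. If $R<2$ or $\Gamma\ge1/(3R)$, perform $\mathrm{Step}(S,\Gamma/(100M))$ a total of $M$ times.
4. Otherwise set $h=1/(50M)$ and repeat $\lfloor(\ln R)/(2h)\rfloor$ times:
   - Query the tasks in $S$, and let $k\in S$ have the largest gradient norm.
   - If $\|g_k\|\le1$, return $\theta$. Otherwise perform $\mathrm{Step}(\{k\},h)$.

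*Remark 3.* The analysis in [1] applies the descent lemma to the total loss with constant $L$. Algorithm 1 needs only per-task smoothness.

## 4 Conclusion

Low gradient conflict lets an algorithm train one task without harming the others. It does not stop the other gradients from growing, so in the worst case the tasks must still be monitored. Exact orthogonality reduces this cost by a factor of order $\log K$.

The result has three limitations. The hard instances have very large dimension, and the constants in Algorithm 1 are not practical. We do not determine the additional cost of gradient noise. Finally, the lower bound concerns making all gradients small at the same output. It does not cover the weaker goal of making each one small on average over a random output.

## Appendix A. Related Work

**Lower bounds for stationarity.** Carmon et al. [2] prove an $\Omega(r)$ bound for one function. It transfers to our setting by making the other tasks zero. For the average of $n$ individually $L$-smooth functions, Peng, Tang and Jia [6] prove the tight bound $\Omega(n+\sqrt n\,L\Delta/\epsilon^2)$ for gradient norm $\epsilon$. They impose no condition on the inner products of component gradients. Constructions on disjoint blocks, as in [5], have orthogonal gradients, but Building Block #1 solves them in $O(K+r)$ queries under our criterion. Sampaio [7] lifts scalar lower bounds to Pareto stationarity. We know of no earlier lower bound beyond $\Omega(K+r)$ for everywhere orthogonal gradients.

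**Infrequent updates.** LAG [8] reuses slowly changing gradients, and PSMGD [9] recomputes task weights periodically. Das et al. [10] study how often to update domain weights in a strongly convex bilevel model. These works concern different objectives and cost measures.

**Borrowed techniques.** Gated chains and their random rotation follow [2]. Distributing a chain among components or workers appears in [3, 4], and the chain of consecutive differences is Nesterov's [11]. Locally smoothed maxima are used in [12], and a wall against large queries is used in [13]. The new ingredients are the orthogonal hand-over, the hidden slab, a wall that preserves orthogonality, and the matching algorithm.

## Appendix B. Derivations and Proofs

### B.1 The Upper Bound

Here $L=\delta=1$. We use $\bar c\le\gamma/K=R^{-20}$ and $\sqrt{\gamma K}=KR^{-10}\ge R^{10}$. The functions $\|g_k\|$ and $\Gamma_A$ are 1-Lipschitz.

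**Lemma B.1.** *Let $n=|A|\le\lceil R^8\rceil$ and $G=\Gamma_A(\theta)>0$. Suppose $\|g_j(\theta)\|\le\frac54G$ for all $j\notin A$, and $0<h\le G/(50\sqrt{\gamma K})$. Then $\mathrm{Step}(A,h)$ moves by at most $2h$ and lowers $\mathcal L$ by at least $h\sqrt n\,G/8$.*

*Proof.* Alignment gives $\|g_A\|^2\le(1+\bar c(n-1))nG^2\le2nG^2$, which bounds the step length.

Let $\theta'$ be a point on the step and put $G'=\Gamma_A(\theta')$. Since $2h\le G/25$, we have $0.96G\le G'\le1.04G$. For $j\notin A$ we have $\|g_j(\theta')\|\le1.29G\le\sqrt2\,G'$. Hence $\sum_j\|g_j(\theta')\|^2\le2KG'^2$. Definition 3.1 now gives

$$\langle\nabla\mathcal L(\theta'),g_A(\theta')\rangle\ge nG'^2(1-3K\underline c)\ge nG'^2/4,\qquad\|\nabla\mathcal L(\theta')\|\le\sqrt{2\gamma K}\,G'.$$

Because $\|g_A(\theta')-g_A(\theta)\|\le2nh$,

$$\langle\nabla\mathcal L(\theta'),g_A(\theta)\rangle\ge nG'^2/4-2nh\sqrt{2\gamma K}\,G'\ge nG^2/8.$$

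Integrating along the step proves the claim. ∎

The next lemma is a discrete form of (1) that tolerates imperfect orthogonality.

**Lemma B.2.** *Throughout line 4 of Algorithm 1, $\|g_j\|\le1$ for every $j\notin S$.*

*Proof.* Let $\theta_0,\theta_1,\dots$ be the iterates of line 4. Let $k_i$ be the task chosen at $\theta_i$, and put $G_i=\|g_{k_i}(\theta_i)\|$. The path has length at most $\frac12\ln R$, so

$$1<G_i\le\sqrt{|S|}\,\Gamma+\tfrac12\ln R\le R^3.$$

Initially $\|g_j(\theta_0)\|\le\Gamma<1/(3R)$. Suppose the claim holds at $\theta_0,\dots,\theta_{n-1}$, and assume $g_j(\theta_n)\ne0$.

Each map $\Psi_i(\theta)=\theta-hg_{k_i}(\theta)/G_i$ differs from the identity by an $h$-Lipschitz map. It is therefore a bijection with an $e^{2h}$-Lipschitz inverse. Put $\varrho=1/(3R^2)$ and define a second path backwards by

$$\theta'_n=\theta_n+\varrho\,\frac{g_j(\theta_n)}{\|g_j(\theta_n)\|},\qquad\theta_i'=\Psi_i^{-1}(\theta'_{i+1}).$$

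Then $\|\theta_i'-\theta_i\|\le\varrho R\le1$. For $i<n$, both $g_j$ and $g_{k_i}$ thus have norm at most $2G_i$ at $\theta_i$ and at $\theta_i'$. Since $\underline c\le\gamma/(2K)$, Definition 3.1 gives $|\langle g_j,g_{k_i}\rangle|\le4R^{-20}G_i^2$ at these points.

One step of either path therefore changes $\mathcal L_j$ by at most $4hR^{-17}+2h^2\le5hR^{-10}$. The total over both paths is at most $5R^{-9}$. By smoothness at $\theta_n$ and at $\theta_0$,

$$\varrho\|g_j(\theta_n)\|-\frac{\varrho^2}2\le\mathcal L_j(\theta_n')-\mathcal L_j(\theta_n)\le\frac\varrho3+\frac{\varrho^2R^2}2+5R^{-9}.$$

Hence $\|g_j(\theta_n)\|\le\frac23+15R^{-7}<1$, as $R\ge2$. ∎

*Proof of the upper bound.* By Lemma B.2, any returned point is successful. Since $|S|M\le4KR^{-2}$, each round makes $O(K)$ queries.

Line 3 moves by at most $\Gamma/50$ in total. Throughout it, $\Gamma_S\ge0.98\Gamma$ and the norms outside $S$ are at most $1.02\Gamma$. Lemma B.1 applies at each step and gives a total decrease of at least $\sqrt{|S|}\,\Gamma^2/1000$. This is at least $cR^2$, because either $\Gamma\ge1/(3R)$, or $R<2$ and $\Gamma^2>1/|S|$.

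In line 4, Lemma B.2 shows that the chosen task has the largest gradient of all $K$ tasks. By Lemma B.1, each step lowers $\mathcal L$ by at least $h/8$. A completed loop lowers it by at least $(\ln R)/32$.

Every round that does not return thus lowers $\mathcal L$ by at least $c\ln(eK/\gamma)$. There are at most $1+Cr/\ln(eK/\gamma)$ rounds. ∎

### B.2 Orthogonal Pairs in the Plane

Sections B.2–B.6 treat exact orthogonality. Call a function *tame* if its gradient and Hessian are bounded in norm by an absolute constant. Fix three $C^\infty$ functions:

- $P$ is odd, with $0\le P'\le1$, $P(s)=s$ on $[0,1]$, and $P=3/2$ on $[2,\infty)$.
- $\omega$ is even and $[0,1]$-valued, with $\omega=1$ on $[-2,2]$, $\omega(s)=0$ for $|s|\ge10$, and $|\omega'|\le1/6$.
- $\kappa_0\ge0$ is supported in $[1/4,3/4]$ and has integral 1.

Let $m=C_0K^2$ for a sufficiently large absolute integer $C_0$, and set

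$$\mu=m^{-4},\qquad\eta=m^{-11},\qquad\varepsilon=\frac{\mu(e^\eta-1)}{m+1},\qquad\ell=\ln(1/\varepsilon)=\Theta(\log K).$$

Let $\Phi_v(\sigma,x)$ be the value at time $\sigma$ of the solution of $\dot X=v(X)$, $X(0)=x$. For smooth, compactly supported $\kappa\ge0$ and $v$, define

$$I(t,s)=\Phi_\kappa\Big(\int_0^sv,\;t\Big),\qquad\phi(t,s)=\Phi_{-v}\Big(\int_{-\infty}^t\kappa,\;s\Big).$$

We use two such pairs.

- $(I_1,\phi_1)$ has $\kappa(t)=m^{-2}\kappa_0(m(t+2)-\tau)$ and $v(s)=m^{-8}s\,\omega(s/m^4)$, where $\tau\in\{0,\dots,m-1\}$. We call the support of this $\kappa$ the *window*. The $m$ possible windows are disjoint subsets of $(-2,-1)$.
- $(I_2,\phi_2)$ has $\kappa(t)=\kappa_0(t/\ell+2)$ and $v(s)=P(s)\omega(s/\ell)$. This $\kappa$ is supported in $(-2\ell,-\ell)$.

**Lemma B.3.** *The following hold for both pairs, and for any $\ell>2$ in the second.*

1. *$I$ and $\phi$ are tame, $\nabla I\perp\nabla\phi$, and $\partial_tI\ge c$.*
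2. *For $t$ outside the support of $\kappa$, we have $I=t$ and $\partial_t\phi=0$.*
3. *To the left of the support, $\phi=s$. To the right, $\phi_1=e^{-\eta}s$ for $|s|\le m^4$, and $\phi_2=e^{-\ell}s$ for $|s|\le1$.*

*Proof.* A flow satisfies $\partial_\sigma\Phi_v=v(\Phi_v)=v(x)\,\partial_x\Phi_v$. Therefore

$$\partial_sI=v(s)\kappa(I)=v(s)\kappa(t)\,\partial_tI,\qquad\partial_t\phi=-\kappa(t)v(\phi)=-\kappa(t)v(s)\,\partial_s\phi. \tag{2}$$

This proves orthogonality. Parts 2 and 3 follow from the definitions, since $v$ is linear on the stated ranges.

For the derivative bounds we use

$$\partial_x\Phi_v=\exp\int_0^\sigma v'(X),\qquad\partial_x^2\Phi_v=\partial_x\Phi_v\int_0^\sigma v''(X)\,\partial_xX.$$

In the first pair, the flow times are $O(1)$, as are $\kappa$, $v$ and their first two derivatives.

In the second pair, the flow times are $O(\ell)$, while $|\kappa'|,|\kappa''|\le C/\ell$ and $v'\ge-C/\ell$. Also $|v''|\le C/\ell$ outside the set $1\le|s|\le2$. On that set $|v''|\le C$ and $|v|\ge1$, so a trajectory spends at most one time unit there.

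In both cases we get $c\le\partial_tI\le C$ and $|\partial_t^2I|,|\partial_s\phi|,|\partial_s^2\phi|\le C$. Since $\kappa,\kappa',v,v'$ are $O(1)$, the remaining derivatives are bounded by (2) and its derivatives. ∎

### B.3 One Hand-Over

A *block* has variables $(t,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$. We call the numbers $y_j-y_{j+1}$ its *differences*. Let $u=(1,\dots,1)/\sqrt{m+1}$, and put

$$s=\langle u,(w,y)\rangle,\qquad(w',y')=(w,y)+(\phi_1(t,s)-s)u.$$

Choose a smooth, even, convex $\psi$ with $\psi=0$ on $[-1,1]$, $\psi''\le1$, and $\psi'=m$ on $[2m,\infty)$. Then $m(|x|-2m)\le\psi(x)\le m|x|$. Define

$$a=I_1(t,s)+I_2(t,w)-t,\qquad b=\phi_2(t,w')+\varepsilon\sum_jy'_j+\mu y_1',\qquad q=\sum_{j<m}\psi(y_j-y_{j+1}),$$

$$z=10P(b/10)\,\omega(q/m^3),\qquad z^\circ=m^{-1}P(y_1/m^3)\,\omega(q/m^3).$$

One task will descend $a$ and thereby wake the task that owns $z$. The function $z^\circ$ is a decoy that depends on $y$ alone.

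**Lemma B.4.**

1. *The functions $a,z,z^\circ$ are tame, $\|\nabla^2q\|\le4$, and $\partial_ta\ge c$. Also $a=t$ for $t\notin(-2\ell,-1)$, and $a=I_2(t,w)$ for $t$ outside the window.*
2. *$\nabla a$ is orthogonal to $\nabla z$ and to the gradient of every difference.*
3. *If $|t|,|w|,|y_m|<1/2$, then $z=z^\circ$.*
4. *If $t\le-2\ell$, $q\le2m^3$ and $|z|<10$, then $\partial_wz=1$.*

*Proof.* (1) We have $\|\nabla q\|\le2m^{3/2}$ and $\|\nabla^2q\|\le4$, so $\omega(q/m^3)$ is tame. The rest follows from Lemma B.3 and the chain rule, because the two functions $\kappa$ have disjoint supports.

(2) For $t\ge-2$ we have $a=I_1(t,s)$. There $b$ and the differences are functions of $\phi_1(t,s)$ and of the component of $(w,y)$ orthogonal to $u$. For $t\le-2$ we have $a=I_2(t,w)$, while $b$ and the differences are functions of $\phi_2(t,w)$ and $y$. Lemma B.3 applies in both cases.

(3) Both sides vanish unless $q<10m^3$. In that case the absolute differences sum to at most $12m^2$. Hence $|y_j|\le m^3$ for all $j$, and $|s|\le m^4$. It follows that $\phi_1=e^{-\eta}s$, that $|w'|\le1$, and that $\phi_2(t,w')=\varepsilon w'$. By the choice of $\varepsilon$,

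$$b=\varepsilon\sqrt{m+1}\,e^{-\eta}s+\mu y_1-\frac{\mu(1-e^{-\eta})s}{\sqrt{m+1}}=\mu y_1.$$

Thus $z=\mu y_1\omega(q/m^3)=z^\circ$.

(4) Here $z=b=w+\varepsilon\sum_jy_j+\mu y_1$. ∎

### B.4 The Chain of Tasks

Let $T\ge40$ be even. Choose labels $k_0,\dots,k_T\in\{1,\dots,K\}$ as follows. Set $k_0=1$. For even $i\ge2$, set $k_i\equiv i/2\pmod K$. For odd $i$, draw $k_i$ uniformly. Also draw window indices $\tau_1,\dots,\tau_T$ uniformly. All draws are independent.

Task $k$ has $T$ *slots* $y^{k,1},\dots,y^{k,T}\in\mathbb R^m$. For $1\le i\le T$, block $i$ consists of two new coordinates $t_i,w_i$ and the first slot of task $k_i$ not used by an earlier block. Its window index is $\tau_i$, and we denote its functions by $a_i,z_i$.

Put $z_{k,p}=z_i$ if slot $(k,p)$ belongs to block $i$, and $z_{k,p}=z^\circ(y^{k,p})$ if the slot is unused. Set $z_0=z_{k,0}=10$. Let $U(x)=x$ for $x\ge-2\ell$, and $U(x)=-2\ell+P(x+2\ell)$ otherwise. Define

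$$f_k=\sum_{p=1}^T\Big[q(y^{k,p})+z_{k,p}-\omega(z_{k,p-1})P(z_{k,p})\Big]+\sum_{i:\,k_{i-1}=k}\Big[U(a_i)-\omega(z_{i-1})P(a_i)\Big]. \tag{3}$$

**Lemma B.5.**

1. *The gradients $\nabla f_k$ are pairwise orthogonal, and $\|\sum_k\pi_k\nabla^2f_k\|\le C$ for all $\pi\in[0,1]^K$. Also $f_k(0)=0$ and $\sum_kf_k\ge-CT\ell$.*
2. *Suppose a difference in a slot of task $k$ has absolute value at least $2m$. Then there is a unit vector $\mathbf e$ in that slot along which this absolute value grows at rate at least $m^{-1/2}$, the other differences are constant, and $\partial_{\mathbf e}f_k\ge1$.*
3. *If $|z_T|<10$, then $\max_k\|\nabla f_k\|\ge c$.*

*Proof.* (1) Only two tasks can depend on block $i$. Task $k_{i-1}$ does so through $a_i$, and task $k_i$ through $z_i$ and the differences. An unused slot affects only its own task. Orthogonality follows from Lemma B.4(2).

Each bracket in (3) has bounded Hessian and involves at most two blocks or unused slots. Each block or unused slot occurs in at most four brackets. This gives the Hessian bound. Lemma B.4(3) gives $f_k(0)=0$.

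The brackets indexed by block $i$ or by its slot contribute at least $-C\ell$. The first unused slot of a task contributes at least $-C/m$. A later unused slot contributes $q\ge0$, since $|z^\circ|\le1$. As $K\le m$, the total is at least $-CT\ell$.

(2) For the difference $y_j-y_{j+1}$, let $\mathbf e$ be its sign times $j^{-1/2}(1,\dots,1,0,\dots,0)$, with $j$ ones. Then $\partial_{\mathbf e}q=m/\sqrt j\ge\sqrt m$. The other terms of $f_k$ contribute $O(1)$, and $C_0$ is large.

(3) Regard $f_k$ as a function of the quantities $q,z,a$ in (3). Then

$$\frac{\partial f_k}{\partial z_{k,p}}\ge1-\omega(z_{k,p-1})P'(z_{k,p})-3|\omega'(z_{k,p})|. \tag{4}$$

Let $i\ge1$ be the least index with $|z_i|<10$. Then $\omega(z_j)=0$ for all $j<i$.

If $t_i>-2\ell$, then $a_i>-2\ell$. The derivative of $f_{k_{i-1}}$ in the unit direction of $\nabla a_i$ is then $\|\nabla a_i\|\ge c$.

If block $i$ has $q>2m^3$, some difference exceeds $2m$ in absolute value, and part 2 applies.

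In the remaining case, Lemma B.4(4) and (4) give $\partial_{w_i}f_{k_i}\ge1/2$. ∎

### B.5 A Wall That Preserves Orthogonality

A very large random query could activate many blocks at once. The soft projection used against such queries in [2] would destroy orthogonality, so we use a different device.

Fix a query budget $N$. Give task $k$ private *guard* variables $\zeta_{k,n}\in\mathbb R^{D_n}$ for $1\le n\le N+1$. The dimensions $D_n$ are chosen later. Let $\Lambda_k$ be the list consisting of

- the norms $\|\zeta_{k,n}\|$,
- the absolute values of the differences in all slots of task $k$, and
- the coordinates $t_i$ with $k_{i-1}=k$.

We have $\psi(x)\le m|x|$ and $U(a_i)\le\max\{t_i,0\}$. So there is a number $B\ge1$, independent of the labels, windows and guard dimensions, with

$$\|\nabla f_k\|\le B,\qquad-B\le f_k\le B(1+\max\Lambda_k),\qquad|\Lambda_k|\sqrt m\le B.$$

Let $\operatorname{smax}(x)=\mathbb E\max_i(x_i+\rho X_i)$, where the $X_i$ are independent with a fixed smooth even density supported in $[-1/2,1/2]$. This function is smooth and at least $\max_i x_i$. Its gradient is a probability vector. Differentiating the density shows that its Hessian has norm at most $C\sqrt n/\rho$ when there are $n$ entries.

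Call an entry *active* if it is within $\rho$ of the largest. Inactive entries can be deleted without changing $\operatorname{smax}$ near the given point. Define

$$F_k=\operatorname{smax}\big(f_k,\ (2B\lambda-3\rho)_{\lambda\in\Lambda_k}\big).$$

For $\rho\ge4mB$, comparing entries gives

$$\lambda\text{ active}\ \Longrightarrow\ \lambda\ge\frac{\rho}{2B}\ge2m\ \text{ and }\ \lambda\ge\tfrac12\max\Lambda_k, \tag{5}$$

$$f_k\text{ active}\ \Longrightarrow\ \max\Lambda_k\le5\rho. \tag{6}$$

**Lemma B.6.** *If $\rho$ is large enough, independently of the labels, windows and guard dimensions, then:*

1. *The $F_k$ are $C^\infty$ and have pairwise orthogonal gradients. Each $F_k$ and their sum are $C$-smooth, $F_k(0)=0$, and $\sum_kF_k\ge-CT\ell$.*
2. *We have $\|\nabla F_k\|\ge\frac12\min\{1,\|\nabla f_k\|\}$. If $f_k$ is inactive, then $\|\nabla F_k\|\ge1$.*

*Proof.* (1) By (5), active entries are smooth, and an active $t_i$ coincides locally with $a_i$. The orthogonality argument of Lemma B.5 therefore applies unchanged.

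Let $\pi_k$ be the weight of $f_k$ in $\nabla\operatorname{smax}$. Then $\nabla^2F_k-\pi_k\nabla^2f_k$ consists of the Hessian term of $\operatorname{smax}$ and the weighted Hessians of the active guard entries. By (5), its norm is at most a function of $B$ divided by $\rho$. Choose $\rho$ to make this at most $1/K$, and apply Lemma B.5(1). Finally, $F_k\ge f_k$, and only $f_k$ is active at the origin.

(2) Each active $\lambda$ has a unit direction along which it grows at rate at least $m^{-1/2}$ while the rest of $\Lambda_k$ is constant. For a guard, $f_k$ is constant in this direction. For a difference, $f_k$ grows at rate at least 1, by Lemma B.5(2). For an active $t_i$, we have $\partial_{t_i}f_k=1$.

If $\pi_k\le1/2$, some $\lambda$ has weight at least $1/(2|\Lambda_k|)$. The derivative of $F_k$ in its direction is at least $B/(|\Lambda_k|\sqrt m)\ge1$.

If $\pi_k>1/2$ and some non-guard $\lambda$ is active, the derivative in its direction is at least $1/2$. Otherwise the non-guard part of $\nabla F_k$ equals $\pi_k\nabla f_k$. ∎

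### B.6 The Information Bound

Let $Q$ be a uniformly random orthogonal matrix, independent of the labels and windows. Set $\mathcal L_k(\theta)=F_k(Q\theta)$ and $n_0=\lceil K/4\rceil$.

**Lemma B.7.** *Let $N<n_0T/8$. For suitable guard dimensions, any deterministic algorithm making $N$ queries outputs a point with $\max_k\|g_k\|\ge c$ with probability at least $4/5$. This holds even if queries return all derivatives.*

*Proof.* We define a simulated run, show that it advances slowly, and then show that it usually agrees with the real run.

**The simulation.** A coordinate of $x=Q\theta$ is *disclosed* once the simulation has examined the corresponding row of $Q$. The simulation passes through stages $1,2,\dots$ and halts if it reaches stage $T$. On entering stage $i$, it discloses $t_i$, $w_i$ and all coordinates of blocks $1,\dots,i-1$. The *current slot* of a task is its first slot not used by blocks $1,\dots,i-1$.

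Suppose the $n$-th query $(k,\theta)$ arrives in stage $i$. Call it a *hit* if $k=k_i$, or if the coordinate $t_i$ of $Q\theta$ lies in the window of block $i$. Otherwise call it a *miss*. The simulation proceeds as follows.

1. On a hit, enter stage $i+1$. Let $i'\in\{i,i+1\}$ be the resulting stage.
2. Disclose $\zeta_{1,n},\dots,\zeta_{K,n}$ and the first undisclosed coordinate of the current slot of task $k$.
3. Answer using the function $\widehat F$ defined below in place of $F_k$.
4. If this was the $n_0$-th miss of stage $i$, enter stage $i+1$.

Obtain $\widehat f$ from formula (3) for $f_k$ by three changes:

- In the current slot, replace $z_{k,p}$ by $z^\circ$, and keep only the terms of $q$ whose two coordinates are disclosed.
- Replace $a_{i'}$, if it occurs, by $I_2(t_{i'},w_{i'})$.
- Delete the brackets of later slots, and those of $a_j$ for $j>i'$.

Let $\widehat F$ be the $\operatorname{smax}$ of $\widehat f$ and of the entries $2B\lambda-3\rho$ that involve only disclosed coordinates. Omit $\widehat f$ if $\|\zeta_{k,n}\|>5\rho$ at the query point.

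The answer depends only on the disclosed rows and on $(k_j,\tau_j)_{j<i'}$. Because of the even labels, a slot is current for at most $2K$ stages. At most $2Kn_0+1<m$ of its coordinates are disclosed in that time. Thus the last coordinate of a current slot is never disclosed.

**The simulation is slow.** Call an odd stage *long* if none of its first $n_0-1$ queries is a hit. This includes stages that are never reached.

Fix an odd $i$, and condition on $Q$ and $(k_j,\tau_j)_{j<i}$. This determines all earlier stages. It also determines the queries of stage $i$ up to its first hit, since answers to misses do not depend on $(k_i,\tau_i)$. The conditional probability that stage $i$ is not long is therefore at most

$$(n_0-1)(1/K+1/m)\le1/2.$$

The number of long odd stages thus dominates a $\mathrm{Binomial}(T/2,1/2)$ variable. By Hoeffding's inequality, it is at least $T/8$ except with probability $e^{-T/16}<1/10$. A completed long stage uses $n_0$ queries. Hence the simulation reaches stage $T$ with probability less than $1/10$.

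**Undisclosed coordinates are small compared with the guards.** Regard the output as point number $N+1$. At the $n$-th point, let $\xi_n$ be the norm of the previously undisclosed coordinates other than $\zeta_{1,n},\dots,\zeta_{K,n}$. Put $\nu=1/(20\rho)$ and consider the event

$$\xi_n\le\nu\min_k\|\zeta_{k,n}\|. \tag{7}$$

Condition on the labels, the windows and the rows disclosed so far. The $n$-th point is then fixed, and the remaining rows form a uniformly random orthonormal basis of the orthogonal complement. So the undisclosed part of $x$ is uniform on a sphere.

If this part is zero, (7) holds. Otherwise $\xi_n/\|\zeta_{k,n}\|$ is distributed as a ratio of norms of independent standard Gaussian vectors. The denominator has dimension $D_n$. The numerator has dimension at most $2T+KTm+K\sum_{n'>n}D_{n'}$. Choosing $D_{N+1},D_N,\dots,D_1$ large, in that order, makes (7) hold at all points of the simulation with probability at least $9/10$.

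**Under (7), the simulated answers are correct.** Each $\lambda$ omitted from $\widehat F$ involves only coordinates counted in $\xi_n$. It is at most $2\xi_n$, so it is inactive by (5). If $\|\zeta_{k,n}\|>5\rho$, then $f_k$ is also inactive, by (6).

Otherwise $\xi_n\le1/4$, and we check that $f_k=\widehat f$ near $x$. By Lemma B.4, every block $j>i$ has $a_j=t_j$ and $z_j=z^\circ$. At the time of the answer, the current and later slots of task $k$ are unused or belong to such blocks. On a miss this holds because $k\ne k_i$. On a hit it holds because the stage has advanced. This justifies replacing $z_{k,p}$ by $z^\circ$.

Every deleted difference has absolute value less than 1, so its $\psi$ term vanishes. In every deleted bracket, the factor $\omega$ is evaluated at a decoy value and equals 1. The argument of $P$ there lies in $(-1,1)$, so the bracket vanishes.

Finally, $t_{i'}$ lies outside its window. On a miss this is by definition, and on a hit it follows from $|t_{i+1}|\le1/4$. Hence $a_{i'}=I_2(t_{i'},w_{i'})$.

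All these identities hold in a neighbourhood of $x$. So $F_k=\widehat F$ near $x$, and all their derivatives agree.

**The output.** With probability at least $4/5$, the two runs agree, stage $T$ is not reached, and (7) holds at the output. If some $f_k$ is inactive there, then $\|g_k\|\ge1$ by Lemma B.6(2).

Otherwise (6) gives $\xi_{N+1}\le1/4$. The coordinates $t_T$, $w_T$ and the last slot coordinate of block $T$ are undisclosed. So $|z_T|<1$ by Lemma B.4(3). Lemmas B.5(3) and B.6(2) now give $\max_k\|g_k\|\ge c$. ∎

### B.7 Positive Alignment Allows a Shorter Hand-Over

**Lemma B.8.** *Let $0<\bar c\le1$. With a modified block, Lemmas B.6 and B.7 hold for $\ell=\ln(10/\bar c)$, except that the gradients are $0$-conflicted and $\bar c$-aligned instead of orthogonal.*

*Proof.* Put $\beta=\bar c/10=e^{-\ell}$. Let $H$ be a smoothing of $\max\{x,0\}$ by an even nonnegative kernel supported in $[-\beta,\beta]$. Then

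$$H=0\text{ on }(-\infty,-\beta],\qquad H(x)-H(-x)=x,\qquad 0\le H'\le 1,\qquad |H''|\le C/\beta.$$

Let $\vartheta$ be smooth, equal to $0$ on $t\le-2$ and to $4\beta$ on $t\ge-1$, with $0\le\vartheta'\le5\beta$ and $|\vartheta''|\le C\beta$. Keep $q$, and redefine

$$Y=H(w-2\beta)-H(2\beta-w-\vartheta(t)),$$

$$a=I_2(t,w-2\beta),\qquad z=10P\big(\phi_2(t,Y)/10\big),\qquad z^\circ=0.$$

For $t\le-2$ we have $Y=w-2\beta$. For $|t|,|w|<\beta$ we have $Y=0$. This gives parts 4 and 3 of Lemma B.4, the latter with $\beta$ in place of $1/2$.

The Hessian of $Y$ is $O(1)$ except where $t\ge-2$ and $|w|\le3\beta$. There it is $O(1/\beta)$, but $|Y|\le5\beta<1$ and so $\phi_2(t,Y)=\beta Y$. Hence $z$ is tame.

Part 2 of Lemma B.4 still holds, except for the pair $\nabla a,\nabla z$ when $-2<t<-1$. In that range,

$$a=t,\qquad0\le\partial_tz\le(\bar c/2)\,\partial_wz,$$

because $0\le\partial_tY\le5\beta\,\partial_wY$.

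Each $f_k$ is nondecreasing in each $a_i$, since $U'-\omega P'\ge0$. It is nondecreasing in each $z_i$ by (4), since $P'$ and $\omega'$ are never both nonzero. The same then holds for $F_k$.

Fix $j\ne k$. A block $i$ with $(k_{i-1},k_i)=(j,k)$ contributes to $\langle\nabla F_j,\nabla F_k\rangle$ a number between $0$ and $\frac{\bar c}2|\partial_{t_i}F_j|\,|\partial_{w_i}F_k|$. Blocks with $(k_{i-1},k_i)=(k,j)$ are symmetric. Cauchy–Schwarz gives

$$0\le\langle\nabla F_j,\nabla F_k\rangle\le\bar c\,\|\nabla F_j\|\|\nabla F_k\|.$$

In Lemma B.5(3), the derivative along $\nabla a_i$ gains only a nonnegative term. In Lemma B.7, take $\nu=\beta/(10\rho)$, and leave $a_{i'}$ unchanged in $\widehat f$, since it now depends only on $(t_{i'},w_{i'})$. The other steps are identical. ∎

### B.8 Proof of the Lower Bound in Theorem 3.3

Use whichever construction has the smaller $\ell$, taking the first if $\bar c=0$. Since $K/\gamma\ge\frac12\min\{K,1/\bar c\}$, we have $\ell\le C\ln(eK/\gamma)$.

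The instance has smoothness $C$, gap at most $CT\ell$ and gradient threshold $c$. Rescale its argument and values so that the smoothness is $L$ and the threshold is $2\sqrt\delta$. This preserves Definition 3.1, and the gap becomes at most $C'T\ell\,\delta/L$ for an absolute constant $C'$. Take the largest even $T$ with $C'T\ell\le r$.

If $T\ge40$, Lemma B.7 applies to every deterministic algorithm, with the same distribution of instances. Averaging over internal randomness extends it to randomized algorithms. Hence

$$N^*\ge n_0T/8\ge cKr/\ell.$$

If $T<40$, then $Kr/\ell=O(K)$. It therefore remains only to prove $N^*>K/4$.

Choose $k^*\in\{1,\dots,K\}$ and $j\in\{1,2,3,4\}$ uniformly and independently. On $\mathbb R^4$, let

$$\mathcal L_{k^*}(\theta)=\frac L2\Big\|\theta-\frac{2\sqrt\delta}{L}\mathbf e_j\Big\|^2,$$

and let all other losses vanish. The gap is $2\delta/L\le\Delta$, and the four possible sets of successful outputs are disjoint. An algorithm making at most $K/4$ queries finds $k^*$ with probability at most $1/4$. The output it gives after seeing only zeros is successful with probability at most $1/4$. Its success probability is thus at most $1/2<2/3$. ∎
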